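# Group-Level Association Implies Influence in Undirected Cascade Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-level influence maximization reads the influence between groups off the statistical association of their infection statuses. Association can, however, be produced by a hidden common cause, and in directed networks it does not imply any influence. In this paper, we show that it does on every undirected independent cascade network whose outbreaks start from independently chosen seeds. Suppose that seeding one random member of a group raises the expected infection ratio of another group by $\delta$. Then the covariance of the two infection ratios is at most $4\delta\ln(1/\delta)$, and the logarithm is necessary. We also prove a second-moment bound with an optimal constant. For the seeding of whole groups, we prove a bound that covers every $[0,1]$-valued statistic of their members' states. None of these bounds depends on the size or structure of the network. Their three-vertex case proves a percolation conjecture of Gladkov and Zimin. For homogeneous groups, they also justify a pruning rule for conditional mutual information that is false for general distributions.

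## 1 Introduction

Influence maximization asks which seeds should be infected so that a cascade reaches as many individuals as possible [9]. In its group-level version, introduced by Yan et al. [13], the seeds are groups and the network is unknown. The available data record only who was infected in past outbreaks. Yan et al. therefore treat the association between two groups as a measure of their influence on each other.

Association and influence are different quantities. The former is observed, while the latter is the effect of an intervention. For example, suppose that a hub is seeded with probability $1/2$ and infects two individuals through one-way edges. Their statuses are perfectly correlated, but seeding one does nothing for the other.

In this paper, we ask whether such association without influence is possible when contacts are undirected. The hub example disappears, since a common cause is now also a route between the two individuals. This does not settle the question. The route matters only when it is open and not yet infected, and association might accumulate over many common causes while that event stays rare.

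We show that it cannot, for the undirected IC (Independent Cascade) model with independent spontaneous seeds. Influence means the gain over the spontaneous outbreak. Under these assumptions, we have the following results.

1. If seeding one random member of $X$ raises the expected infection ratio of $Y$ by $\delta$, the covariance of the two ratios lies between $\pi_{\min}\delta$ and $4\delta\ln(1/\delta)$. Here $\pi_{\min}$ is the smallest infection probability in $X$ (Theorems 1 and 2).
2. The squared covariance is at most twice the expected infection ratio of $X$ times the second moment of the gain (Theorem 3). The factor 2 is optimal.
3. If seeding all of a set $W$ raises an individual's infection probability by $\Delta$, then every $[0,1]$-valued function of the states in $W$ has covariance at most $5\Delta\ln(1/\Delta)$ with that individual's state (Theorem 4).
4. For homogeneous groups, small mutual information remains small after conditioning on a bounded number of other groups (Theorem 5).

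Section 2 discusses earlier work, and Sect. 3 defines association and influence. We prove the bounds in Sect. 4, examine their tightness in Sect. 5, and conclude in Sect. 6.

## 2 Related Work

Three lines of work are relevant, namely (1) group-level influence modeling, (2) inference from cascades, and (3) correlation inequalities for percolation.

*Group-level influence modeling.* Yan et al. [13] weight the edges between groups by conditional mutual information, without proving a relation between these weights and the effect of seeding. They also prune pairs with zero mutual information, on the ground that their conditional mutual information must vanish too [13, Theorem 1]. That implication fails in general, as we show in Sect. 4.4.

*Inference from cascades.* Contagion is generally confounded with other sources of association in observational data [11]. Positive results use additional data or structure. Zhang et al. [14] observe the seeds and the first step of each cascade. Hoffmann and Caramanis [8] recover the edges of trees and bounded-degree graphs from final statuses. Feng and Chen [3] study identifiability with hidden variables, mainly on acyclic graphs. Our bounds hold on all undirected networks and need only the final states of the groups concerned.

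*Correlation inequalities for percolation.* This is the closest work. For vertices $a,b,o$ in bond percolation, let $\delta$ be the probability that $a$ and $b$ are connected to each other but not to $o$. Gladkov and Zimin [6] conjectured that the covariance of $\{a\leftrightarrow o\}$ and $\{b\leftrightarrow o\}$ tends to zero with $\delta$, uniformly over all graphs. Gladkov [5] proved a weaker statement, in which two of the three probabilities that exactly one pair is connected are assumed small. We are not aware of an earlier proof of the conjecture. It is the singleton case of Theorem 2, while Theorems 3 and 4 go beyond it.

The lower bound in Theorem 1 is not new: it follows from [4], and we include it because it comes from the same lemma. Induction on one edge at a time is also used in [4]. Our main external tool is the conditional correlation theorem of van den Berg, Häggström and Kahn [2].

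## 3 Group-Level Association and Influence

Let $V$ be a finite set of individuals. Each $u\in V$ is a spontaneous seed independently with probability $q_u\in[0,1]$. A newly infected $u$ gets one independent attempt to infect each uninfected $v$, which succeeds with probability $p_{uv}=p_{vu}\in[0,1]$. **This model is assumed in all statements below.**

We use its standard percolation form. Add a vertex $o$ and, for each $u$, an edge $ou$ of probability $q_u$. Open every edge independently with its probability. Let $C(u)$ be the vertex set of the open cluster of $u$, and write $u\leftrightarrow v$ if $v\in C(u)$. A cascade tries each pair in at most one direction, so its final infected set is distributed as $C(o)\cap V$. Seeding an additional set $W$ adds $\bigcup_{w\in W}C(w)$.

Table 1 lists the notation. Logarithms are natural, and expressions of the form $x\ln(\cdot)$ are zero when $x=0$.

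**Table 1.** Notations

| Symbol | Description |
|---|---|
| $s_u$, $\pi_u$ | The indicator of $u\leftrightarrow o$, and its mean |
| $\theta_X$, $\pi_X$ | The average of $s_u$ over $u\in X$ (infection ratio), and its mean |
| $c(X,Y)$ | The association of $X$ and $Y$ |
| $g_{X\to Y}$, $\delta(X,Y)$ | The gain in $\theta_Y$ from seeding one random member of $X$, and its mean |
| $\Delta(W,Y)$ | The expected gain in $\theta_Y$ from seeding all of $W$ |

### 3.1 Measuring Association Between Groups

A group is a nonempty subset of $V$, and we identify $u$ with $\{u\}$. Groups may overlap unless stated otherwise. The *association* of $X$ and $Y$ is

$$c(X,Y)=\operatorname{Cov}(\theta_X,\theta_Y).$$

Yan et al. give each group a binary status whose probability, in a given outbreak, is its infection ratio. We realize it as the state $s_X$ of a uniformly random member, drawn independently for each group. For distinct groups, $\operatorname{Cov}(s_X,s_Y)=c(X,Y)$. We write $\mathit{Inf}(X,Y)$ and $\mathit{Inf}(X,Y\mid Z_1,\dots,Z_k)$ for the mutual information and conditional mutual information of these statuses.

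### 3.2 Measuring Influence Between Groups

Let $a$ be a uniformly random member of $X$, independent of the edges. Seeding $a$ raises $\theta_Y$ by

$$g_{X\to Y}=\frac{|C(a)\cap Y|}{|Y|}\,\mathbf 1\{a\not\leftrightarrow o\},$$

and we put $\delta(X,Y)=\mathbb E\,g_{X\to Y}$. Seeding every member of a set $W$ raises $\mathbb E\,\theta_Y$ by

$$\Delta(W,Y)=\frac1{|Y|}\sum_{b\in Y}\Pr\big(b\not\leftrightarrow o,\ C(b)\cap W\ne\emptyset\big).$$

To compare these quantities with association, we use two facts about independent bond percolation on a finite undirected graph.

**Fact 1 (Harris [7]).** *Two increasing functions of the set of open edges have nonnegative covariance.*

**Fact 2 (van den Berg, Häggström and Kahn [2]).** *Condition on $u\not\leftrightarrow v$, assumed to have positive probability. Then (i) two increasing functions of $C(u)$ have nonnegative covariance, and (ii) an increasing function of $C(u)$ and an increasing function of $C(v)$ have nonpositive covariance.*

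## 4 Bounding Association by Influence

We first study how association and influence respond to the probability of one edge. We then derive the bounds for one seed and for a portfolio of seed groups, and apply them to mutual information.

### 4.1 Varying One Edge

Fix an individual $a$. We treat two choices of a set function $f$ and a statistic $F$ together.

- **Case A.** $f(B)=|B\cap Y|/|Y|$ and $F=f(C(o))=\theta_Y$.
- **Case B.** $f(B)=\mathbf 1\{B\cap W\neq\emptyset\}$, and $F$ is any $[0,1]$-valued function of $C(o)\cap W$.

In both cases $f$ is increasing and subadditive. Adding a disjoint set $B$ to $C(o)$ increases $F$ by at most $f(B)$, with equality in Case A.

Let $H$ be the event $a\not\leftrightarrow o$, and put

$$G=f(C(a))\mathbf 1_H,\qquad S=\Pr(H),\qquad D=\mathbb EG,\qquad T=\mathbb EF.$$

Then $0\le D\le S\le1$. When $S>0$, put $r=D/S$. The quantity we control is

$$\Gamma=\operatorname{Cov}(s_a,F)-(1-S)D=ST-\mathbb E[F\mathbf 1_H]-(1-S)D. \tag{1}$$

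Call an edge *undecided* if its probability is in $(0,1)$. Let $K$ consist of $a$ and all vertices joined to $a$ by paths of edges of probability 1. Call the network *terminal* if $o\in K$ or no undecided edge has an end in $K$. In a terminal network, either $S=0$ and $G=0$, or $S=1$ and $G=D$, almost surely. In either case $\Gamma=0$.

In a nonterminal network, choose an undecided edge $e=uz$ with $u\in K$, and replace its probability by a variable $t\in[0,1]$. Primes denote derivatives in $t$. The expectation of any function of the configuration is affine in $t$. Moreover, $S>0$ for $t<1$, because all undecided edges may be closed.

**Lemma 1.** *For $0<t<1$, we have $S'\le0\le r'$, and*

$$2S'r'\le\Gamma''\le0\quad\text{in Case A},\qquad 2S'r'\le(1-r)\Gamma''\quad\text{in Case B}.$$

*Proof.* For any function $Z$ of the configuration, $(1-t)(\mathbb EZ)'$ is the expected change in $Z$ when $e$ is forced open. Since $u\in K$, forcing $e$ open merges $C(a)$ with $C(z)$.

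Let $N$ be the event that $C(z)$ contains neither $a$ nor $o$. The merger changes the clusters in three situations.

1. On $H\cap\{z\leftrightarrow o\}$, the cluster $C(o)$ gains $C(a)$, the event $H$ is destroyed, and $G$ drops to zero.
2. On $N\cap H$, the cluster $C(a)$ gains $C(z)$, while $C(o)$ is unchanged.
3. On $N\setminus H$, the cluster $C(o)$ gains $C(z)$, while $G$ stays zero.

Define

$$x=\Pr(H,\ z\leftrightarrow o),\qquad y=\mathbb E[f(C(z));N],\qquad y_0=\mathbb E[G;\ z\leftrightarrow o],$$

$$y_1=\mathbb E\big[f(C(a)\cup C(z))-f(C(a));\ N\cap H\big].$$

The three situations give

$$(1-t)S'=-x,\qquad (1-t)D'=y_1-y_0,\qquad (1-t)T'\le y_0+\mathbb E[f(C(z));N\setminus H].$$

By subadditivity of $f$,

$$(1-t)(T'+D')\le y,\quad\text{with equality in Case A}. \tag{2}$$

Next, apply Fact 2(ii) to $f(C(a))$ and $\mathbf 1\{z\in C(o)\}$, conditionally on $H$. This gives $Sy_0\le Dx$, and hence

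$$(1-t)r'=\frac{S(y_1-y_0)+Dx}{S^2}\ge\frac{y_1}{S}\ge0. \tag{3}$$

To compare $y_1$ with $y$, condition on $C(z)=B$, where $a,o\notin B$. This event depends only on edges touching $B$. Given it, $C(a)$ is distributed as the cluster of $a$ in the network with $B$ deleted, which is stochastically contained in the unconditioned $C(a)$. Thus $C(a)$ avoids $o$ with conditional probability at least $S$. In Case B, it avoids $W\cup\{o\}$ with conditional probability at least $S-D$. On these respective events, the increment in the definition of $y_1$ equals $f(B)$. So $y_1\ge Sy$ in Case A and $y_1\ge(S-D)y$ in Case B. By (3),

$$(1-t)r'\ge y\quad\text{in Case A},\qquad (1-t)r'\ge(1-r)y\quad\text{in Case B}. \tag{4}$$

Finally, (1) gives $\Gamma''=2S'(T'+D')$. Since $S'\le0$, the claims follow from (2) and (4). ∎

We compare $\Gamma$ with the following two functions, where $\lambda>0$ is a parameter:

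$$P=3D\ln S-4D\ln D,\qquad Q_\lambda=-\lambda S\ln S-\frac{D^2}{2\lambda S}.$$

With value zero at $S=0$, both are continuous on $\{0\le D\le S\le1\}$.

**Lemma 2.** *For $0<t<1$, we have $P''\le2S'r'$ and $Q_\lambda''\le2S'r'$.*

*Proof.* Since $S$ and $D$ are affine, $(S\varphi(r))''=S\varphi''(r)(r')^2$ for smooth $\varphi$. Also,

$$(S\ln S)''=\frac{(S')^2}{S},\qquad (D\ln S)''=2S'r'+\frac{r(S')^2}{S}.$$

Therefore

$$Q_\lambda''-2S'r'=-\frac{(\lambda S'+Sr')^2}{\lambda S}\le0.$$

The nonnegative affine function $D$ is either identically zero or positive on $(0,1)$. In the first case $P''=r'=0$. In the second, $P=-D\ln S-4Sr\ln r$, so

$$P''-2S'r'=-\frac{(rS'+2Sr')^2}{rS}\le0.$$

∎

### 4.2 Seeding One Member

**Lemma 3.** *In Case A, for every network and every $\lambda>0$,*

$$0\le\Gamma\le\min\Big\{P+4\,\mathbb E[G\ln G],\ \ Q_\lambda+\frac{\mathbb EG^2}{2\lambda}\Big\}.$$

*Proof.* Let $\Psi$ be any of

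$$\Gamma,\qquad P+4\,\mathbb E[G\ln G]-\Gamma,\qquad Q_\lambda+\frac{\mathbb EG^2}{2\lambda}-\Gamma.$$

We show $\Psi\ge0$ by induction on the number of undecided edges. In a terminal network, $\Psi=0$. Otherwise, vary an edge as in Sect. 4.1. The terms $\mathbb E[G\ln G]$ and $\mathbb EG^2$ are affine in $t$, so Lemmas 1 and 2 show that $\Psi$ is concave on $(0,1)$. It is continuous on $[0,1]$, and nonnegative at both endpoints by induction. Hence it is nonnegative throughout. ∎

In the next three proofs, $G_a$ and $D_a$ denote $G$ and $D$ for the individual $a$ in Case A. Note that $c(X,Y)$ and $\delta(X,Y)$ are the averages of $c(a,Y)$ and $D_a$ over $a\in X$.

**Theorem 1.** *For any groups $X,Y$, we have $c(X,Y)\ge\big(\min_{a\in X}\pi_a\big)\,\delta(X,Y)$.*

*Proof.* The inequality $\Gamma\ge0$ says that $c(a,Y)\ge\pi_aD_a$. Average over $a$. ∎

**Theorem 2.** *For any groups $X,Y$, with $g=g_{X\to Y}$ and $\delta=\delta(X,Y)$,*

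$$c(X,Y)\le4\delta\ln\frac{\mathbb Eg^2}{\delta^2}\le4\delta\ln\frac1\delta.$$

*Proof.* Since $1-S\le\ln(1/S)$, we have $(1-S)D+3D\ln S\le0$. By (1) and Lemma 3,

$$c(a,Y)\le4\,\mathbb E[G_a\ln G_a]-4D_a\ln D_a.$$

Averaging over $a$ and using the convexity of $x\ln x$ gives

$$c(X,Y)\le4\,\mathbb E[g\ln g]-4\delta\ln\delta.$$

If $\delta=0$, the right side is zero. Otherwise, it equals $4\delta\,\mathbb E[(g/\delta)\ln(g/\delta)]$. Jensen's inequality for the probability measure with density $g/\delta$ bounds this by $4\delta\ln(\mathbb Eg^2/\delta^2)$. Finally, $\mathbb Eg^2\le\delta$ because $g\le1$. ∎

For $X=\{a\}$ and $Y=\{b\}$, Theorem 2 reads

$$\Pr(a\leftrightarrow o,\ b\leftrightarrow o)-\Pr(a\leftrightarrow o)\Pr(b\leftrightarrow o)\le4\delta\ln\frac1\delta,\qquad \delta=\Pr(a\leftrightarrow b\not\leftrightarrow o).$$

Any vertex of a finite graph can play the role of $o$, so this proves the conjecture of [6].

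**Theorem 3.** *For any groups $X,Y$,*

$$c(X,Y)^2\le2\,\pi_X\,\mathbb E\,g_{X\to Y}^2.$$

*Proof.* Fix $a\in X$ and write $\pi=\pi_a=1-S$. We claim that $c(a,Y)\le\sqrt{2\pi\,\mathbb EG^2}$. This is trivial if $S=0$. Otherwise $\mathbb EG^2\ge D^2/S$, since $G$ vanishes off $H$. Taking the infimum over $\lambda$ in Lemma 3 and applying Cauchy–Schwarz,

$$c(a,Y)\le\pi\sqrt S\cdot\frac D{\sqrt S}+\sqrt{2S\ln\frac1S}\cdot\sqrt{\mathbb EG^2-\frac{D^2}S}\le\sqrt{\Big(\pi^2S+2S\ln\frac1S\Big)\mathbb EG^2}.$$

The claim follows from

$$S\ln\frac1S=\pi-\sum_{j\ge2}\frac{\pi^j}{j(j-1)}\le\pi-\frac{\pi^2}2.$$

Now average over $a$, apply Cauchy–Schwarz again, and use $c(X,Y)\ge0$. ∎

Taking $X=Y$ gives

$$\operatorname{Var}(\theta_X)^2\le2\pi_X\,\mathbb E\sum_{C\not\ni o}\Big(\frac{|C\cap X|}{|X|}\Big)^3,$$

where the sum is over the uninfected clusters. Thus the infection ratio of a group is concentrated whenever it is unlikely that an uninfected cluster holds a sizable part of the group.

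### 4.3 Seeding a Portfolio of Groups

Let $W$ be the union of any portfolio of seed groups. The states of its members may carry much more information than its infection ratio. The next theorem shows that every way of using this information is limited by the influence of $W$, with no loss in $|W|$.

**Theorem 4.** *Let $W\subseteq V$, let $Y$ be a group, and put $\Delta=\Delta(W,Y)$. For each $b\in Y$, let $F_b$ be any $[0,1]$-valued function of $(s_w)_{w\in W}$. Then*

$$\frac1{|Y|}\sum_{b\in Y}\big|\operatorname{Cov}(s_b,F_b)\big|\le5\Delta\ln\frac1\Delta.$$

*Proof.* We show that $\Psi=\frac54P-\Gamma\ge0$ in Case B. Note that $P=D\ln(1/S)+4D\ln(1/r)\ge0$ when $S>0$.

First suppose that $D\ge S/5$. If $S=0$, then $\Psi=0$. Otherwise,

$$\operatorname{Cov}(s_a,F)=S\,\mathbb E[F\mathbf 1_{H^c}]-(1-S)\,\mathbb E[F\mathbf 1_H]\le S(1-S),$$

and therefore

$$\Gamma\le(1-S)(S-D)\le S(1-r)\le5D\ln\frac1r\le\tfrac54P.$$

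For the general case, use induction on the number of undecided edges. In a terminal network, $\Gamma=0$ and so $\Psi\ge0$. Otherwise, vary an edge as in Sect. 4.1, and let $J=\{t\in[0,1]:D<S/5\}$. We have just shown that $\Psi\ge0$ outside $J$. Since $D$ and $S$ are affine, $J$ is an interval. On its interior, $1/(1-r)\le5/4$ and $S'r'\le0$, so Lemmas 1 and 2 give

$$\Gamma''\ge\tfrac52S'r'\ge\tfrac54P''.$$

Thus $\Psi$ is concave on $J$. Each endpoint of $J$ is $0$, $1$, or a point where $D=S/5$. At such a point $\Psi\ge0$, by induction or by the previous paragraph. Hence $\Psi\ge0$ on $J$ as well.

It follows that

$$\operatorname{Cov}(s_a,F)\le(1-S)D+\tfrac{15}4D\ln S-5D\ln D\le5D\ln\frac1D.$$

Apply this with $a=b$ to $F_b$ and to $1-F_b$. The average of the resulting values of $D$ over $b\in Y$ is $\Delta$, and $x\ln(1/x)$ is concave. ∎

This gives an observable lower bound on the effect of a portfolio. If the left side of Theorem 4 equals $\alpha>0$, then $\Delta\ge\alpha^2/25$, because $x\ln(1/x)\le\sqrt x$. Substituting this into the logarithm gives

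$$\Delta\ge\frac{\alpha}{10\ln(5/\alpha)}.$$

### 4.4 Consequences for the Influence Relationship Graph

Mutual information measures the *square* of influence, up to logarithmic factors.

**Corollary 1.** *Let $X,Y$ be distinct groups whose members have infection probabilities in $[\gamma,1-\gamma]$, where $\gamma>0$. With $\delta=\delta(X,Y)$,*

$$8\gamma^2\delta^2\le \mathit{Inf}(X,Y)\le64\gamma^{-2}\delta^2\ln^2(1/\delta).$$

*Proof.* Each of the four probabilities of $(s_X,s_Y)$ differs from the product of its marginals by $\pm c(X,Y)$. Pinsker's inequality and the $\chi^2$ upper bound on relative entropy give

$$8c(X,Y)^2\le \mathit{Inf}(X,Y)\le\frac{c(X,Y)^2}{\pi_X(1-\pi_X)\pi_Y(1-\pi_Y)}. \tag{5}$$

The denominator is at least $\gamma^2/4$. Apply Theorems 1 and 2. ∎

We now turn to the pruning rule of [13]. It can fail even on undirected networks. Take two disjoint edges $az$ and $bz'$ of probability 1, with $q_a=q_b=1/2$ and $q_z=q_{z'}=0$, and let $Z=\{z,z'\}$. The states $s_a,s_b$ are independent. Given $s_Z=1$, either can be zero but not both, so $\mathit{Inf}(a,b\mid Z)>0$.

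Call a partition of $V$ into groups *homogeneous* if $q_u$ and $p_{uv}$ depend only on the groups containing $u$ and $v$. In this setting the rule is valid and stable.

**Theorem 5.** *For distinct groups $X,Y,Z_1,\dots,Z_k$ of a homogeneous partition,*

$$\mathit{Inf}(X,Y\mid Z_1,\dots,Z_k)\le(k+2)\,2^{k+2}\,\mathit{Inf}(X,Y)^{1/(8k+8)}.$$

*Proof.* By homogeneity, we may fix representatives $a,b,z_1,\dots,z_k$ without changing the joint law of the statuses. Let $R$ be the set of these representatives.

For individuals $u,v,w$, we have

$$\delta(u,w)\ge\Pr\big(u,w\in C(v),\ v\not\leftrightarrow o\big)\ge\delta(u,v)\,\delta(v,w). \tag{6}$$

The second inequality is trivial if $\pi_v=1$, and follows from Fact 2(i) otherwise.

Put $\eta=\sqrt2\,c(a,b)^{1/(2k+2)}$, and link two members of $R$ if their association exceeds $\eta$. By Theorem 3, a linked pair $u,v$ has $\pi_u\delta(u,v)>\eta^2/2$. If a chain of links joined $a$ to $b$, one with at most $k+1$ links would exist. Theorem 1 and (6) would then give

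$$c(a,b)\ge\pi_a\delta(a,b)>(\eta^2/2)^{k+1}=c(a,b),$$

a contradiction. Hence $R$ splits into sets $U\ni a$ and $U'\ni b$ with no link between them. Let $L=\sum_{u\in U}s_u$ and $L'=\sum_{u\in U'}s_u$. Then

$$\beta:=\operatorname{Cov}(L,L')\le(k+2)^2\eta/4.$$

We next use an argument of Newman [10]. Let $\varphi,\psi$ be the indicators of fixed state vectors on $U,U'$, respectively. The functions $L\pm\varphi$ and $L'\pm\psi$ are increasing in the open edges. By Fact 1,

$$0\le\operatorname{Cov}(L+\varphi,L'-\psi)+\operatorname{Cov}(L-\varphi,L'+\psi)=2\beta-2\operatorname{Cov}(\varphi,\psi).$$

Thus $\rho=\mathbb E[\varphi\psi]$ and $\rho_0=\mathbb E\varphi\,\mathbb E\psi$ satisfy $\rho-\rho_0\le\beta$. They also satisfy $\rho_0\ge\rho^2$. Whenever $\rho>\rho_0$, the inequality $\ln(1+x)\le\sqrt x$ gives

$$\rho\ln(\rho/\rho_0)\le\rho\sqrt{\beta/\rho_0}\le\sqrt\beta.$$

Summing over the $2^{k+2}$ state vectors, the mutual information between the states on $U$ and those on $U'$ is at most

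$$2^{k+2}\sqrt\beta\le(k+2)2^{k+2}c(a,b)^{1/(4k+4)}.$$

By the chain rule, this also bounds $\mathit{Inf}(a,b\mid z_1,\dots,z_k)$. The first inequality in (5), which needs no assumption on the infection probabilities, finishes the proof. ∎

## 5 Evaluation of the Bounds

We evaluate the bounds on two explicit families of networks.

### 5.1 Paths

**Theorem 6.** *There are networks with individuals $a,b$ such that $\pi_a,\pi_b\in[1/2,2/3]$, the influence $\delta=\delta(a,b)>0$ is arbitrarily small, and $c(a,b)\ge\frac15\delta\ln(1/\delta)$. Hence the logarithms in Theorems 2 and 4 are necessary.*

*Proof.* Take a path with $\ell$ edges and ends $a,b$, in which every seed probability and every edge probability is $1/2$. Number its $M=2\ell+1$ vertices and edges in order, so that vertices have odd positions. Call a position a *stop* if it is a seeded vertex or a closed edge. Positions are stops independently with probability $1/2$.

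We have $\delta=\Pr(\text{no stop})=2^{-M}$. The individual $a$ is infected exactly when the first stop is at an odd position, and $b$ exactly when the last stop is. This gives the range of $\pi_a$ and $\pi_b$.

The events that the first stop is $i$ and that the last stop is $j$ have probabilities $2^{-i}$ and $2^{j-M-1}$. Their covariance is $0$ if $i<j$, is $2^{-M-1}$ if $i=j$, and is $-2^{-M-1-(i-j)}$ if $i>j$. Summing over odd $i,j$,

$$c(a,b)\ge2^{-M-1}(\ell+1)\Big(1-\sum_{d\ge1}4^{-d}\Big)=\frac{(\ell+1)\delta}3\ge\frac{\delta\ln(1/\delta)}{6\ln2}.$$

Finally, $6\ln2<5$ and $\Delta(a,b)=\delta$. ∎

### 5.2 Complete Graphs

**Theorem 7.** *The constant 2 in Theorem 3 cannot be lowered.*

*Proof.* Fix a rational $\tau\in(0,1)$ and put

$$\mu=\tau^3,\qquad\lambda=\frac{-\ln(1-\tau)}{\tau+\mu},\qquad\nu=\lambda(1-\tau)<1.$$

Take $n$ individuals, with $\mu n$ an integer, and set $p_{uv}=1-e^{-\lambda/n}$ and $q_u=1-e^{-\lambda\mu}$. Let $X=Y=V$.

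This is the Reed–Frost epidemic with $n$ susceptibles and $\mu n$ initial infectives, and $\tau$ solves $1-\tau=e^{-\lambda(\tau+\mu)}$. By the classical central limit theorem for its final size [12; 1, Chap. 4], $\sqrt n(\theta_V-\tau)$ converges in law to a centered normal variable with variance $\tau(1-\tau)/(1-\nu)^2$. Variance is lower semicontinuous under convergence in law, so

$$\pi_V\to\tau,\qquad\liminf_n\, n\,c(V,V)\ge\frac{\tau(1-\tau)}{(1-\nu)^2}.$$

Let $C_0$ be the cluster of a fixed individual in the network without $o$. Then

$$n^2\,\mathbb Eg_{V\to V}^2=\mathbb E\big[|C_0|^2e^{-\lambda\mu|C_0|}\big].$$

For fixed $j$, Cayley's formula gives $\Pr(|C_0|=j)\to e^{-\lambda j}(\lambda j)^{j-1}/j!$. By dominated convergence and the equation for $\tau$,

$$n^2\,\mathbb Eg_{V\to V}^2\to(1-\tau)\sum_{j\ge1}j^2\,\frac{e^{-\nu j}(\nu j)^{j-1}}{j!}=\frac{1-\tau}{(1-\nu)^3}.$$

Here the sum is the second moment of the total size of a Poisson$(\nu)$ branching process, whose mean is $1/(1-\nu)$ and whose variance is $\nu/(1-\nu)^3$. Therefore

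$$\liminf_n\frac{c(V,V)^2}{\pi_V\,\mathbb Eg_{V\to V}^2}\ge\frac{\tau(1-\tau)}{1-\nu}.$$

Since $1-\nu=\tau/2+O(\tau^2)$, the right side tends to 2 as $\tau\to0$. ∎

## 6 Conclusion

We have shown that association between groups implies influence on every undirected IC network with independent spontaneous seeds, at the cost of a necessary logarithmic factor. The result extends to arbitrary bounded statistics of a seed portfolio. For homogeneous groups, it also makes pruning by mutual information stable.

Two questions remain open. The best constant in the bound $c\le C\delta\ln(1/\delta)$ lies between $1/5$ and $4$, and we have not determined it. We also do not know whether the logarithm can be removed for the association of a group with itself, for instance whether $c(X,X)\le2\delta(X,X)$ always holds.
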